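# THE DRIVEN CAVITY UNDER STRONG GRAVITY: EXPONENTIALLY SMALL COSTS WITHOUT A UNIFORMLY SMOOTH FREE SURFACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady Stokes flow is considered in a planar cavity with slip walls, a floor driven with a parabolic profile, and a free upper surface without surface tension. It is shown that any class of graphs which is bounded in $C^{2,\beta}$ and bounded away from the floor contains no solution once the ratio $\lambda$ of gravity to viscosity is large enough. The usual shape functionals can nevertheless be made exponentially small. For prescribed area and orthogonal contact with the walls, the infima of the energy gap and normal stress functionals over such a class equal $\exp(-(c+o(1))\sqrt\lambda)$, and $c$ is determined explicitly.

*Key words and phrases.* Free surface flow, Shape optimization, Nonexistence, Asymptotics beyond all orders.

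## 1. Introduction

Steady viscous free surfaces are often computed by shape optimization. One boundary condition is dropped, its violation is measured by a cost functional, and the surface is moved until the cost is small. For Stokes flow without surface tension, Kasumba [9] introduced three such functionals and tested them on a cavity with a driven floor. Related formulations appear in [3, 15]. The functionals vanish exactly at solutions of the free surface problem. We ask whether the cavity has a solution for them to find, and how small they can become if it does not.

The existence results closest to this problem fall into two groups. Those of the first group use surface tension [17, 2]; the loss of derivatives that occurs without it is explained in [2]. Those of the second group allow zero surface tension in the plane, but perturb a uniform motion of the fluid relative to the surface, as for the traveling waves of [11]. In the cavity there is no surface tension, and the flow stops where the surface meets the walls. At converging stagnation points, cusps are known from an exact solution without gravity [8] and from local analysis [4]. These works do not decide whether strong gravity, which flattens the surface, restores a smooth steady state.

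We prove that, for the floor velocity of [9] and vertical gravity, no $C^{2,\beta}$-bounded class of graphs staying away from the floor contains a steady surface when gravity is sufficiently strong. No parameter value above the threshold is exceptional, and neither the area nor the contact angles are prescribed. For prescribed area and orthogonal contact, we then find the exact exponential order of the least value of two of the functionals. For the third we find the exponent up to a factor of two. We know of no published result of either kind for this problem.

The obstruction is created at the corner of the floor lying beneath the converging stagnation point. Using the Goursat representation, as in [16, 8], we turn the free surface conditions into an ordinary differential equation in the complex plane and follow its solution down to that corner. A residue then gives a contradiction. The strategy of continuing to a complex singularity and finding a broken symmetry comes from work on needle crystals [10, 1] and viscous fingers [18]; see [5] for formal asymptotics of inviscid gravity waves. Progressive paths are taken from [13]. The matching upper bound uses an exponential weight in frequency, in the spirit of [12].

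Section 2 states the problem and the results. Section 3 provides uniform estimates for the states. Nonexistence and the lower bounds are proved in Section 4, and nearly optimal shapes are constructed in Section 5.

## 2. Problem set up

**2.1. Notations.** We identify $(x,y)$ with $z=x+iy$, and a vector field $\mathbf u$ with $u=u_1+iu_2$. We write $\nabla^\perp\psi=(\psi_y,-\psi_x)$ and $\mathbb T=\mathbb R/2\mathbb Z$. Fix $M>1$ and $0<\beta\le 1/2$, and set
$$
\mathcal O=\{\eta\in C^{2,\beta}[0,1]:\ \|\eta\|_{C^{2,\beta}}\le M,\ \eta\ge 1/M\},
$$
$$
\mathcal O_H=\Big\{\eta\in\mathcal O:\ \int_0^1\eta\,dx=H,\ \eta'(0)=\eta'(1)=0\Big\}.
$$
The cavity $\Omega=\{0<x<1,\ 0<y<\eta(x)\}$ has floor $\Gamma_b$, walls $\Gamma_w$ and free surface $\Gamma_f$. On $\Gamma_f$, the unit tangent $\tau$ points towards increasing $x$, the normal is $\mathbf n=i\tau$, $s$ is arc length, $\kappa=\eta''(1+\eta'^2)^{-3/2}$, and $u_\tau=\mathbf u\cdot\tau$. Functions on $\Gamma_f$ are also regarded as functions of $x$.

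**2.2. State problem.** Let the viscosity be $\alpha$ and the body force $(0,-\alpha\lambda)$, with $\lambda\ge1$. In terms of the modified pressure $P=p/\alpha+\lambda y$, the problem is
$$
\begin{cases}
-\Delta\mathbf u+\nabla P=0,\quad \operatorname{div}\mathbf u=0&\text{in }\Omega,\\
\mathbf u=(4x(1-x),0)&\text{on }\Gamma_b,\\
u_1=0,\quad \partial_xu_2=0&\text{on }\Gamma_w,\\
\sigma\mathbf n+\lambda y\,\mathbf n=0,\quad \mathbf u\cdot\mathbf n=0&\text{on }\Gamma_f,
\end{cases}\tag{1}
$$
where $\sigma=-PI+D\mathbf u+(k-1)D\mathbf u^t$ and $k\in\{1,2\}$. The choice $k=1$ is the boundary condition of [9], and $k=2$ gives the physical stress.

**2.3. Optimization problem.** Let $\mathbf u_N$ solve (1) without the condition $\mathbf u\cdot\mathbf n=0$ on $\Gamma_f$. Let $(\mathbf u_D,P_D)$ solve (1) without the normal component of the stress condition, and let
$$
\Sigma=\sigma(\mathbf u_D,P_D)\mathbf n\cdot\mathbf n+\lambda y\quad\text{on }\Gamma_f .
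$$
The free constant in $P_D$ is fixed by $\int_0^1\Sigma\,dx=0$. Up to powers of $\alpha$, and with the best choice of this constant in $J_3$, the functionals of [9] are
$$
J_1=\frac12\int_\Omega|\nabla(\mathbf u_D-\mathbf u_N)|^2,\qquad
J_2=\frac12\int_{\Gamma_f}(\mathbf u_N\cdot\mathbf n)^2,\qquad
J_3=\frac12\min_{c\in\mathbb R}\int_{\Gamma_f}(\Sigma-c)^2 .
$$

For $H>0$ and odd $j\ge1$, put $s_j=j\pi H$ and
$$
c_j=\frac{32}{(j\pi)^3}\,\frac{s_j\cosh s_j-\sinh s_j}{\sinh s_j\cosh s_j-s_j}>0 .
$$
With sums over odd $j$, define
$$
W(z)=-\sum c_j\sin j\pi z,\quad A(t)=\sum c_j\sinh j\pi t,\quad
L(H)=\int_0^H\frac{dt}{\sqrt{A(t)}},\quad \varepsilon=\frac{k(4-k)}{2\lambda}.\tag{2}
$$
Since $c_j=O(j^{-2}e^{-j\pi H})$, the function $W$ is continuous on $|y|\le H$ and holomorphic inside.

**Theorem 2.1.** *There is $\lambda_0=\lambda_0(M,\beta)$ such that, for all $\lambda\ge\lambda_0$ and all $\eta\in\mathcal O$, problem (1) has no weak solution.*

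**Theorem 2.2.** *Let $1/M<H<M$. As $\lambda\to\infty$,*
$$
\inf_{\mathcal O_H}J_i=\exp\Big(-\frac{2L(H)+o(1)}{\sqrt\varepsilon}\Big),\qquad i=1,3,
$$
*and*
$$
\exp\Big(-\frac{4L(H)+o(1)}{\sqrt\varepsilon}\Big)\le\inf_{\mathcal O_H}J_2\le\exp\Big(-\frac{2L(H)+o(1)}{\sqrt\varepsilon}\Big).
$$

**Remark 2.1.** The geometry and floor velocity are those of [9, Section 5.3], reflected by $x\mapsto1-x$. The force is printed there as $(-1.2,0)$. We take it to be vertical, since the case of a strong horizontal force is elementary (Remark 3.1).

## 3. Weak formulation and regularity of the state equations

Let $V$ consist of the solenoidal $H^1$ fields with $\mathbf v=0$ on $\Gamma_b$ and $v_1=0$ on $\Gamma_w$. The form
$$
a(\mathbf u,\mathbf v)=\int_\Omega(D\mathbf u+(k-1)D\mathbf u^t):D\mathbf v
$$
is coercive on $V$, uniformly over $\mathcal O$, by the inequalities of Poincaré and Korn. Both states differ by elements of $V$ from a fixed lifting of the floor velocity supported near $\Gamma_b$. The state $\mathbf u_N$ is determined by
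$$
a(\mathbf u_N,\mathbf v)=-\lambda\int_{\Gamma_f}y\,\mathbf v\cdot\mathbf n\,ds\qquad(\mathbf v\in V).\tag{3}
$$
The state $\mathbf u_D$ is tangent to $\Gamma_f$ and satisfies $a(\mathbf u_D,\mathbf v)=0$ for all $\mathbf v\in V$ tangent to $\Gamma_f$. Problem (1) has a weak solution exactly when $\mathbf u_D=\mathbf u_N$.

From now on $(\mathbf u,P)=(\mathbf u_D,P_D)$. The velocity does not depend on $\lambda$ and is bounded in $H^1$, uniformly over $\mathcal O$. Write $\mathbf u=\nabla^\perp\Psi$ with $\Psi\in H^2\cap H^1_0$, and $\omega=-\Delta\Psi$. We extend $\eta$ and $P$ evenly and $\Psi$ oddly across the walls. This gives a $2$-periodic Stokes flow, and $-P+i\omega$ is holomorphic.

**Lemma 3.1.** *Let $\eta\in\mathcal O$ and $\Omega'=\Omega\cap\{y>1/(4M)\}$. Suppose that (a) $\eta'(0)=\eta'(1)=0$, or (b) $\|\eta'\|_{C^1}$ is small in terms of $M$. Then $\mathbf u$, $\omega$, and $P$ modulo constants are bounded in $C^\beta(\overline{\Omega'})$ by $C(M,\beta)$. Moreover $\mathbf u$ vanishes at the contact points, $\omega=k\kappa u_\tau$ on $\Gamma_f$, and $\omega=0$ on $\Gamma_w$. In case (a), $\mathbf u$ is also uniformly bounded in $C^{1,\beta}(\overline{\Omega'})$.*

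*Proof.* For $r=4/3,2,4$, the map $\Delta:W^{2,r}\cap W^{1,r}_0\to L^r$ has a uniformly bounded inverse. In case (a) this follows by reflection from the theory for $C^2$ domains [6, Chapter 9]. In case (b), the change of variables $(x,y/\eta(x))$ gives a small perturbation of the problem on a rectangle.

For solenoidal fields tangent to $\partial\Omega$, integration by parts [7, Section 3.1] gives
$$
a(\mathbf u,\mathbf v)=\int_\Omega\omega\operatorname{curl}\mathbf v+k\int_{\Gamma_f}\kappa u_\tau v_\tau .
$$
Let $\chi(y)$ be a cutoff vanishing near the floor and equal to one for $y\ge1/(8M)$. Testing with $\nabla^\perp(\chi\psi)$ yields
$$
\int_\Omega\omega\,\Delta(\chi\psi)=\int_{\Gamma_f}k\kappa u_\tau\,\partial_{\mathbf n}\psi\qquad(\psi\in H^2\cap H_0^1).\tag{4}
$$
Since $\mathbf u$ is bounded in $L^4(\Gamma_f)$, we get $|\int\chi\omega\Delta\psi|\le C\|\psi\|_{W^{2,4/3}}\le C\|\Delta\psi\|_{L^{4/3}}$. Hence $\chi\omega\in L^4$, and $\Psi\in W^{2,4}(\Omega')\subset C^{1,1/2}$. At a contact point $\mathbf u$ is tangent to two transversal curves, so it vanishes.

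The function equal to $k\kappa u_\tau$ on $\Gamma_f$ and to zero on the rest of $\partial\Omega$ is therefore $C^\beta$. By (4), $\chi\omega$ is the very weak solution of a Poisson problem with these boundary values. Its right hand side $2\chi'\omega_y+\chi''\omega$ is bounded by interior estimates. Very weak solutions are unique, and $\Omega$ satisfies a uniform exterior ball condition. The usual barrier argument thus bounds $\chi\omega$ in $C^\beta$.

The bound for $P$ follows from $|\nabla P|=|\nabla\omega|\le C\operatorname{dist}(\cdot,\partial\Omega)^{\beta-1}$. In case (a), the Schauder estimate for $-\Delta\Psi=\omega$ in the periodic domain gives the last assertion. ∎

In both cases $\mathbf u$ is $C^1$ up to $\Gamma_f$ away from the contact points. As $2u_z=i\omega$, we have $D\mathbf u\,\mathbf n=i\omega\mathbf n-i\partial_su$ and $D\mathbf u^t\mathbf n=-i\partial_su$. With $du/dz$ denoting the derivative along $\Gamma_f$, it follows that
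$$
\Sigma=\lambda y-P+i\omega-k\frac{du}{dz}=\lambda y-P-k\,\partial_su_\tau .\tag{5}
$$

Let $\Psi_0$ be the stream function of the flat cavity, placed as $Q=[0,1]\times[-H,0]$.

**Lemma 3.2.** *(i) We have $\partial_y\Psi_0(x,0)=W(x)$. In $Q$, $\operatorname{Re}W<0$ for $0<x<1$, while $W(-it)=iA(t)$ and $W(1-it)=-iA(t)$. Also $W'(0)<0<W'(1)$.*

*(ii) If $\eta_n\in\mathcal O$ and $\eta_n\to H$ uniformly, then, after a vertical translation, $\Psi_n\to\Psi_0$ locally smoothly in the interior of the periodic strip.*

*Proof.* (i) The modes with $\Psi=\Psi_{yy}=0$ at $y=0$ are $(a\sinh j\pi y+by\cosh j\pi y)\sin j\pi x$. Imposing $\Psi=0$ and $\Psi_y=\sum32(j\pi)^{-3}\sin j\pi x$ at $y=-H$ gives the first formula.

Next, $-\operatorname{Re}W=\sum b_j\sin j\pi x$, where $b_j=c_j\cosh j\pi y$ is the value at $s=s_j$ of
$$
32H^3\cdot\frac{s-\tanh s}{s^3}\cdot\frac1{\tanh s-s\operatorname{sech}^2s}\cdot\frac{\cosh(sy/H)}{\cosh s}.
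$$
The first fraction equals $\int_0^1(\tanh(st)/s)^2dt$ and is strictly decreasing. The denominator of the second has derivative $2s\operatorname{sech}^2s\tanh s>0$. The third is nonincreasing. So $b_j$ decreases strictly to zero, and summation by parts gives
$$
-\operatorname{Re}W=\sum_{l\ge1}(b_{2l-1}-b_{2l+1})\frac{\sin^2l\pi x}{\sin\pi x}>0 .
$$
The other statements are read off from (2).

(ii) The convergence of $\eta_n$ holds in $C^2$, so Lemma 3.1(b) applies and $\kappa\to0$. Every subsequential limit of $\Psi_n$ is a biharmonic $H^2$ function with the given floor data and with $\Psi=\omega=0$ on the top. Odd reflection across the top shows that there is only one such function. ∎

**Lemma 3.3.** *Suppose that (1) is solvable for $\eta_n\in\mathcal O$ and $\lambda_n\to\infty$. Then, along a subsequence, $\eta_n$ tends to a constant $H$, and $\eta_n'(0)=\eta_n'(1)=0$ for large $n$.*

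*Proof.* Take $\mathbf v=\nabla^\perp(\chi(y)\psi(x))$ in (3), with $\psi\in C_c^\infty(0,1)$. Since $\mathbf u_N=\mathbf u_D$ is bounded in $H^1$,
$$
\lambda_n\Big|\int_0^1\eta_n\psi'\,dx\Big|\le C_\psi .\tag{6}
$$
Thus a subsequence converges in $C^2$ to a constant $H$.

We treat the left contact point, placed at the origin; the right one is handled in the same way. Let $Z$ map $(0,1)\times(-\tilde H,0)$ conformally onto $\Omega$, vertices to vertices. Comparison of moduli gives $\tilde H\to H$. The bounded harmonic function $\arg Z'$ equals $\arctan\eta_n'$ on the top and zero on the other sides. After reflection in these three sides, the gradient estimate gives $|Z''/Z'|\le\delta_n/|\operatorname{Im}\zeta|$, with $\delta_n\to0$. Since $Z(\zeta+2)=Z(\zeta)+2$, we obtain
$$
Z\to\mathrm{id},\qquad |Z'|\le C|\operatorname{Im}\zeta|^{-\delta_n},\qquad |Z|\le C|\zeta|^{1-\delta_n}.
$$

The function $\tilde\Psi=\Psi\circ Z$ vanishes on the boundary and satisfies $-\Delta\tilde\Psi=F:=|Z'|^2\omega\circ Z$. By Lemma 3.1, for large $n$,
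$$
|F|\le C|\zeta|^{\beta/2}|\operatorname{Im}\zeta|^{-\beta/4}
$$
in the upper half of the rectangle. In the lower half $F$ is bounded in $L^2$. Also $F\to-\Delta\Psi_0$ locally uniformly.

At a point $t$ of the top, $\partial_y\tilde\Psi(t)=-\int\mathcal P(t,\zeta)F(\zeta)$, where $\mathcal P$ is the Poisson kernel. Comparison with a quadrant gives
$$
0\le\mathcal P(t,\zeta)\le\frac{Ct\,|\operatorname{Re}\zeta\operatorname{Im}\zeta|}{|\zeta-t|^2|\zeta+t|^2}.
$$
The region $|\zeta|<2t$ contributes $O(t^{\beta/4})$ to $\partial_y\tilde\Psi(t)/t$, and elsewhere $\mathcal P/t\le C|\zeta|^{-2}$. By dominated convergence, $\lim_{t\to0}\partial_y\tilde\Psi(t)/t$ exists and tends to $W'(0)\ne0$ as $n\to\infty$.

Fix a large $n$ and let $\nu\pi/2$ be the contact angle. The behavior of conformal maps at Dini-smooth corners [14, Theorem 3.9] gives $|Z(t)|\asymp t^\nu$ and $|Z'(t)|\asymp t^{\nu-1}$. Hence $|u_\tau|\asymp s^{2/\nu-1}$ as $s\to0$. On the other hand, $\Sigma=0$, so (5) and Lemma 3.1 show that $u_\tau$ is $C^{1,\beta}$ up to $s=0$. Thus either $|u_\tau|\asymp s$ or $u_\tau=O(s^{1+\beta})$. Since $|2/\nu-2|<\beta$ for large $n$, we conclude that $\nu=1$. ∎

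**Remark 3.1.** For a horizontal force of size $\alpha\lambda$, estimate (6) holds with $x$ in place of $\eta_n$. This already excludes solutions in $\mathcal O$ for large $\lambda$.

**Lemma 3.4.** *For $\eta\in\mathcal O_H$,*
$$
\|\Sigma\|_{C^\beta}\le C\lambda,\qquad \|\Sigma\|^2_{H^{-1/2}(\mathbb T)}\le CJ_1,\qquad J_2\le CJ_1\le C'J_3,\qquad J_1^2\le C\lambda^2J_2 .
$$

*Proof.* The first bound follows from (5) and Lemma 3.1. The field $\mathbf w=\mathbf u_D-\mathbf u_N$ satisfies $a(\mathbf w,\mathbf v)=\int_{\Gamma_f}\Sigma\,\mathbf v\cdot\mathbf n$ for all $\mathbf v\in V$.

Extend an odd $\psi\in H^{3/2}(\mathbb T)$ from $\Gamma_f$ to an $H^2$ function which is odd in $x$ and vanishes near the floor. Taking $\mathbf v=\nabla^\perp\psi$ gives $|\int\Sigma\psi'dx|\le CJ_1^{1/2}\|\psi\|_{H^{3/2}}$. This is the second bound, because $\Sigma$ is even with mean zero.

Taking $\mathbf v=\mathbf w$ gives $J_1\le CJ_3^{1/2}J_2^{1/2}$, and the trace theorem gives $J_2\le CJ_1$. The remaining bounds follow. ∎

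## 4. Continuation into the complex plane

Theorem 2.1 and the lower bounds both rest on the following statement.

**Proposition 4.1.** *Let $L^*>L(H)$. There are no sequences $\lambda_n\to\infty$ and $\eta_n\in\mathcal O$, with $\eta_n'(0)=\eta_n'(1)=0$ and $\eta_n\to H$ uniformly, such that*
$$
\sup|\Sigma|\to0,\qquad \rho:=\sup_{[0,1]}|S|\le e^{-L^*/\sqrt\varepsilon},\qquad\text{where }S(x)=\frac1k\int_0^x\Sigma\,(1+i\eta_n')\,dx .
$$

In Subsections 4.1–4.3 we assume that such sequences exist, and usually omit the index $n$. We move the left contact point to $z=0$ and adjust $P$ by a constant so that (5) is unchanged. The surface is then $y=h(x)$, and the floor is $y=-H_n$, where $H_n=\eta_n(0)$. The maps
$$
T_n(x+iy)=x+i\big(h(x)+yH_n/H\big)
$$
tend to the identity in $C^1$. They send the real axis to the surface, preserve the imaginary axis, and send $-iH$ to $-iH_n$.

**4.1. The free surface conditions as a differential equation.** Define
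$$
\Phi=\frac{-P+i\omega}k,\qquad\varphi=\frac k4\int_0^z\Phi\,dz,\qquad U=\bar u+\varphi-\bar\varphi-2iy\varphi' .
$$
Then $\partial_{\bar z}U=-i\omega/2-\overline{\varphi'}+\varphi'=0$, so $U$ is holomorphic. Reflection in the wall gives
$$
\Phi(-\bar z)=\overline{\Phi(z)},\qquad U(-\bar z)=-\overline{U(z)}.\tag{7}
$$
With $\mu=k/(4-k)>0$, consider the system
$$
v'=\Phi+q,\qquad i\varepsilon\,vq'=v-U-\frac{i\varepsilon\mu}2\,q(q+2\Phi).\tag{8}
$$

**Lemma 4.1.** *Along $\Gamma_f$, the functions $v_\Gamma=u$ and $q_\Gamma=\lambda y/k$ satisfy (8), with $-dS/dz$ and $(ik/2)\operatorname{Im}S$ added to the first and second right hand sides, respectively.*

*Proof.* The first equation is (5). Integrating it and taking imaginary parts gives
$$
\varphi-\bar\varphi=\frac k4\big(v_\Gamma-\bar v_\Gamma-iq_\Gamma y+2i\operatorname{Im}S\big).
$$
Tangency of $u$ means $\bar v_\Gamma=v_\Gamma\,d\bar z/dz=v_\Gamma(1-2i\,dy/dz)$. Therefore
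$$
U=v_\Gamma-2i\Big(1-\frac k4\Big)v_\Gamma\frac{dy}{dz}-\frac{ik}4\,y\,(q_\Gamma+2\Phi)+\frac{ik}2\operatorname{Im}S .
$$
Now substitute $y=kq_\Gamma/\lambda$. ∎

For the flat flow, $\varphi$ is real on $y=0$, so $U=W$. Let $\Phi_0$ be the function $\Phi$ of the flat flow, with the pressure constant fixed by $\Phi_0(0)=W'(0)$.

**Lemma 4.2.** *(i) The functions $\Phi$ and $U$ continue holomorphically across the floor to $|x|<1$, $y>-3H_n/2$, slit downwards from $-iH_n$. They are continuous at the tip of the slit. For small $\zeta=z+iH_n$, uniformly in $n$,*
$$
U''=\frac{16H_n}{\pi\zeta}+O(|\log|\zeta||),\qquad |U'|+|\Phi'|=O(|\log|\zeta||).\tag{9}
$$
*The same holds for $\Phi_0$ and $W$, with $H$ in place of $H_n$.*

*(ii) On compact subsets of $\{|x|<1,\ -5H/4\le y\le0\}$ meeting the slit at most at its tip, we have uniformly*
$$
\Phi\circ T_n=\Phi_0+o(1),\qquad U\circ T_n=W+o(1)|z| .
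$$
*On $[0,1]$, $v_\Gamma\to W$ in $C^1$ and $q_\Gamma\to W'-\Phi_0$ uniformly.*

*Proof.* (i) For $|x|<1$ the reflected floor velocity is $4x-4x|x|$. This is the boundary value of the Stokes flow
$$
u_*=2\operatorname{Re}\varphi_*-2i(\operatorname{Im}\zeta)\overline{\varphi_*'},\qquad
\varphi_*=2\zeta-2\zeta^2-\frac{4i}\pi\zeta^2\log\zeta ,
$$
for which $-P_*+i\omega_*=4\varphi_*'$. The flow $u-u_*$ vanishes on this part of the floor. It is therefore smooth up to it, with locally uniform bounds. So are
$$
\tilde\varphi=\varphi-\varphi_*,\qquad \tilde U=U-2\varphi_*-2iH_n\varphi_*' .
$$
On the floor, $\overline{\tilde\varphi}=\tilde\varphi+2iH_n\tilde\varphi'-\tilde U$. Schwarz reflection in this identity continues first $\tilde\varphi$ and then $\tilde U$, with locally uniform bounds. Since $\varphi_*'''=-8i/(\pi\zeta)$, we obtain (9).

(ii) By Lemmas 3.1(a) and 3.2, $u\circ T_n$ converges in $C^1$ near the top. By (5), $\Phi(0)=v_\Gamma'(0)+\Sigma(0)/k\to W'(0)$. Hence $\Phi\circ T_n\to\Phi_0$ uniformly near the top, and $\varphi\circ T_n$ converges in $C^1$. As $u$, $\varphi$ and $y$ vanish at the origin, the assertion on $U$ follows there. The bounds from (i) extend the convergence to the rest of the set. Finally, $q_\Gamma=v_\Gamma'-\Phi+\Sigma/k$. ∎

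System (8) is singular at the contact point, where the velocity vanishes. For fixed $R\ge1$, let $B_n=T_n\{|z|\le R\varepsilon,\ y\le0\}$, and put $a_0=W'(0)$.

**Lemma 4.3.** *For large $n$, system (8) has a solution which is continuous on $B_n$, holomorphic inside, and satisfies $v/z\to a_0$ and $q\to0$ uniformly. On the imaginary axis, $v$ is purely imaginary and $q$ is real. On $\Gamma_f\cap B_n$,*
$$
|v-v_\Gamma|+\varepsilon|q-q_\Gamma|\le C_R\,\rho .\tag{10}
$$

*Proof.* Put $t=z/\varepsilon$ and $v=z(a_0+r)$. Then (8) becomes
$$
(tr)_t=q+\Phi-a_0,\qquad tq_t+\mu q=-itr/a_0+N(t,r,q).
$$
By Lemma 4.2, $\Phi-a_0$ and $N(t,0,0)$ are $o(1)$, and $\partial_{(r,q)}N=o(1)+O_R(|r|+|q|)$. Set $I_\mu f=t^{-\mu}\int_0^tt_1^{\mu-1}f(t_1)\,dt_1$. We solve
$$
r=I_1(q+\Phi-a_0),\qquad q=I_\mu(-itr/a_0+N)
$$
among functions continuous on $B_n/\varepsilon$ and holomorphic inside.

Integration along the images of rays shows that $|f|\le|t|^l$ implies $|I_\mu f|\le C|t|^l/(l+\mu)$. The linear part $(r,q)\mapsto(I_1q,-iI_\mu(tr)/a_0)$ therefore has spectral radius zero, and the identity minus this operator has a uniformly bounded inverse. The contraction principle gives a unique small solution, and it is $o(1)$. Uniqueness and (7) give the symmetry.

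For (10), put $\delta v=v_\Gamma-v$ and $\delta q=q_\Gamma-q$. Lemma 4.1 and $|q_\Gamma'|\le C/\varepsilon$ give
$$
\delta v=\int_0^z\delta q\,dz-S,\qquad z\,\delta q'+(\mu+o(1))\,\delta q=O(\varepsilon^{-1})(|\delta v|+\rho).
$$
Since $\delta q$ is bounded and $\mu>0$, applying $I_\mu$ along $\Gamma_f$ yields
$$
\sup_{[0,x]}|\delta q|\le C\varepsilon^{-1}\big(\sup_{[0,x]}|\delta v|+\rho\big).
$$
Gronwall's inequality on $0\le x\le R\varepsilon$ completes the proof. ∎

**4.2. Progressive paths.** By Lemma 3.2 we can choose $b=(iW)^{1/2}$ on $Q\setminus\{0,1\}$ so that $\theta=\arg(1/b)$ lies in $[0,\pi/2]$. Then $\theta=\pi/2$ on the left wall, $\theta=\pi/4$ on the top, $\theta=0$ on the right wall, and $0<\theta<\pi/2$ for $0<x<1$. We continue $b$ slightly below the floor, on the side $x>0$ of the slit. The function
$$
G(z)=\operatorname{Re}\int_0^z\frac{dz}b
$$
is constant on the right wall and strictly increasing along horizontal lines in $Q$. On the left wall, $G(-it)=\int_0^tA^{-1/2}\le L(H)$. In particular $G(1)>L(H)$.

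Fix $L'$ with $L(H)<L'<\min(L^*,G(1))$. For small $c'>0$, the equation $G=L'+c'y$ defines a smooth curve $\mathcal C$, which is a graph over $-H\le y\le0$ lying in $0<x<1$. We prolong it to a point $z_2$ at a small depth $d_0>0$ below the floor. Its upper end $z_1\in(0,1)$ satisfies $G(z_1)=L'$.

Consider the following continuous family of paths from $0$ to $z_1$.

* As $p$ runs along $\mathcal C$ from $z_1$ to $z_2$, take the segment $[0,p]$ followed by the arc of $\mathcal C$ from $p$ to $z_1$.
* As $d$ runs from $0$ to $H$, take $[0,-id]$, then $[-id,z_2]$, then $\mathcal C$.

**Lemma 4.4.** *If $d_0$ is small, there is $c>0$ such that all these paths $\gamma$, parametrized by arc length, satisfy $|W(\gamma)|\ge c|\gamma|$ and $\operatorname{Re}(\gamma'/b)\ge c/|b|$.*

*Proof.* The first bound follows from Lemma 3.2 and continuity. The second holds on the wall, where $\gamma'/b>0$, and on $\mathcal C$, where $dG=c'dy$.

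The other segments have direction $e^{-i\psi}$ with $0\le\psi\le\psi_0<\pi/2$, where $\psi_0$ does not depend on $d_0$. We need $|\theta-\psi|$ to stay below $\pi/2$ uniformly. The lower bound on $\theta-\psi$ holds for small $d_0$ by continuity. The upper bound holds in $Q$ whenever $\psi$ is bounded below. This covers the second group of paths, where $\psi\ge c_1d_0$. In the first group, a segment with small $\psi$ has $\theta$ close to $\pi/4$.

It remains to consider points below the floor. Such a point with abscissa $x$ has depth at most $Cd_0x$, and its segment has $\psi\ge c_1d_0$. By (9) for $W$,
$$
\theta\le\theta(x-iH)+Cd_0\,x(1+|\log x|).
$$
For $x\le x_0$, with $x_0$ small and independent of $d_0$, the last term is at most $\psi/2$. For $x\ge x_0$, $\theta(x-iH)$ stays away from $\pi/2$, and it suffices to decrease $d_0$. ∎

We fix $d_0$ and stop the family at $d=H-\sqrt\varepsilon$. Call the last path $\gamma_*$. All paths in use stay at distance at least $c\sqrt\varepsilon$ from $-iH$.

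**Lemma 4.5.** *For $R$ fixed sufficiently large and all large $n$, the solution of Lemma 4.3 continues along $T_n\gamma_*$. Outside a fixed neighborhood of $0$ it satisfies $v\circ T_n-W\to0$ and $\sqrt\varepsilon\,q\to0$ uniformly. On the vertical segment, $v$ is purely imaginary.*

*Proof.* *Step 1: an a priori estimate.* Let $\gamma$ be the part of one of the paths lying in $|z|\ge R\varepsilon$, and let $(v,q)$ solve (8) along $T_n\gamma$. We evaluate $v,q,\Phi,U$ at $T_n\gamma(s)$, and $W,b$ at $\gamma(s)$. Put
$$
E=\frac{\sqrt\varepsilon\,b}W,\qquad X_1=\frac vW-1,\qquad X_2=Eq ,
$$
and let a dot denote $(\sqrt\varepsilon\,b/\gamma')\,d/ds$. Since $(T_n\gamma)'=(1+o(1))\gamma'$ and $E^2=i\varepsilon/W$, system (8) reads
$$
\begin{aligned}
\dot X_1&=(1+o(1))(X_2+E\Phi)-EW'(1+X_1),\\
\dot X_2&=(1+o(1))\frac{X_1+1-U/W-\frac\mu2X_2^2-\mu E\Phi X_2}{1+X_1}-\frac12EW'X_2 .
\end{aligned}
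$$
We have $|E|\le C(\varepsilon/|z|)^{1/2}$. Near $0$, $\Phi_0-W'=O(|z|)$, and near $-iH$, $W'=O(|\log\varepsilon|)$ on the paths. Hence, uniformly over the family,
$$
|E|(1+|W'|)\le CR^{-1/2}+o(1),\qquad E(\Phi-W')=o(1),\qquad U/W=1+o(1).
$$
Consequently, as long as $Y_\pm=X_1\pm X_2$ satisfy $|Y|\le\delta\le1/4$, we have for large $n$
$$
\dot Y_\pm=\pm Y_\pm+F_\pm(s,Y),\qquad F(s,0)=o(1),\qquad|\partial_YF|\le C(\delta+R^{-1/2}),\tag{11}
$$
with $C$ independent of $\delta$ and $R$.

Integrate the equation for $Y_-$ forwards and that for $Y_+$ backwards. By Lemma 4.4, both exponential kernels have integral at most $1/c$. For small $\delta$ and large $R$, we conclude that
$$
\sup|Y|\le\delta\quad\Longrightarrow\quad\sup|Y|\le C\big(|Y(\text{start})|+|Y(z_1)|\big)+o(1).\tag{12}
$$
For the solution of Lemma 4.3, $Y(\text{start})=o(1)$ on every path.

*Step 2: the first path.* This is $[R\varepsilon,z_1]$, whose image lies on $\Gamma_f$. By Lemma 4.1, the pair $(v_\Gamma+S,q_\Gamma)$ satisfies the first equation of (8) exactly, and the second with an error $O(\rho)$. Its variables $\hat Y$ thus satisfy (11) with an error $O(\rho/\varepsilon)$. They are $o(1)$ by Lemma 4.2(ii).

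By (10), $Y-\hat Y=O_R(\rho/\varepsilon)$ at the start. While $|Y|\le\delta$, Gronwall's inequality and $G(z_1)=L'$ give
$$
|Y-\hat Y|\le C_R\,\varepsilon^{-3/2}\rho\,\exp\frac{L'+C(\delta+R^{-1/2})}{\sqrt\varepsilon}.
$$
Fix $\delta$ and $R$ so that (12) holds and $L'+C(\delta+R^{-1/2})<L^*$. The right hand side then tends to zero. So the solution exists up to $z_1$, with $Y=o(1)$.

*Step 3: deformation.* Fix a large $n$. Consider the paths along which the solution exists, satisfies $|Y|\le\delta$, and has the same terminal value as in Step 2. They form a nonempty closed subset of the family.

This subset is also open. On such a path $|Y|\le\delta/2$ by (12). Since $v\ne0$, Picard iteration extends the solution uniquely and holomorphically to a neighborhood of each point of the path. At points of $\Gamma_f$ the neighborhood is taken in the closed fluid domain, and one iterates among functions continuous up to $\Gamma_f$. The solution is single valued on $B_n$. Nearby paths therefore carry a solution with the same terminal value.

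Thus the subset contains $\gamma_*$, and (12) gives $Y=o(1)$ there. On the imaginary axis, (7) shows that (8) preserves the conditions $v\in i\mathbb R$, $q\in\mathbb R$. These hold initially by Lemma 4.3. ∎

**4.3. The obstruction at the corner.**

*Proof of Proposition 4.1.* Consider the part of $T_n\gamma_*$ on which $|z+iH_n|\le\varepsilon^{1/4}$, and put
$$
\ell=\sqrt{\varepsilon A(H)},\qquad t=\frac{z+iH_n}\ell,\qquad w=\frac{v-U}\ell .
$$
There $|t|\ge c$. By Lemma 4.5, $i\varepsilon v=-\ell^2(1+o(1))$ and $\ell q=o(1)$. The first equation of (8) and (9) give
$$
q=w_t+U'-\Phi=w_t+O(|\log\varepsilon|),\qquad \ell q'=w_{tt}+\frac{16H}{\pi t}+o(1).
$$
In particular $\ell\,q(q+2\Phi)=o(1)(1+|w_t|)$. The second equation of (8), divided by $\ell$, becomes
$$
w_{tt}+w=-\frac{16H}{\pi t}+o(1)\big(1+|w|+|w_t|\big).\tag{13}
$$

In the variable $t$, the path converges to a broken line. This line descends the imaginary axis to $t_0=iA(H)^{-1/2}$ and then follows a ray $t_0+e^{-i\psi}[0,\infty)$ with $0<\psi<\pi/2$. Along the path $\operatorname{Re}(i\,dt)\ge c|dt|$.

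Let $s$ be arc length in $t$, let $D(s)$ be the distance along the path to its nearer end, and let $N=|w|+|w_t|$. At both ends $N\le C/\ell$. Integrating the equations for $w_t\pm iw$ in opposite directions, as in Step 1 above, gives
$$
N(s)\le C+C\ell^{-1}e^{-cD(s)}+o(1)\int e^{-c|s-s'|}N(s')\,ds' .
$$
Divide by $1+\ell^{-1}e^{-cD(s)/2}$ and take the supremum. The integral is absorbed, so
$$
N\le C\big(1+\ell^{-1}e^{-cD/2}\big).
$$
For bounded $t$ we have $D\ge c\varepsilon^{-1/4}$. A subsequence therefore converges locally uniformly to a solution of
$$
w''+w=-\frac{16H}{\pi t}
$$
for which $w$ and $w'$ are bounded on the whole broken line.

This solution extends holomorphically to $\mathbb C\setminus(-i\infty,0]$. It is purely imaginary on the vertical ray, by Lemma 4.5 and (7). Hence $w(-\bar t)=-\overline{w(t)}$, and $w,w'$ are also bounded on the mirror image of the slanted ray.

Let $\Lambda$ be the union of the two slanted rays, oriented from left to right. It passes above the origin, and $e^{-it}$ decays exponentially at both of its ends. Closing the contour below gives
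$$
0=\int_\Lambda\big(e^{-it}(w'+iw)\big)'dt=-\frac{16H}\pi\int_\Lambda\frac{e^{-it}}t\,dt=32iH ,
$$
a contradiction. ∎

**4.4. Nonexistence and lower bounds.**

*Proof of Theorem 2.1.* Otherwise there are solutions with $\eta_n\in\mathcal O$ and $\lambda_n\to\infty$. For them $\Sigma=0$. By Lemma 3.3, a subsequence contradicts Proposition 4.1. ∎

*Proof of the lower bounds in Theorem 2.2.* Suppose that $J_1\le e^{-2L''/\sqrt\varepsilon}$ along sequences $\eta_n\in\mathcal O_H$ and $\lambda_n\to\infty$, where $L''>L(H)$. Interpolating between the first two bounds of Lemma 3.4 gives $\sup|\Sigma|\to0$. By (5) and Lemma 3.1, the oscillation of $\eta_n$ is $O(1/\lambda_n)$. Hence $\eta_n\to H$.

For $0<r<1/2$, the functions $(1+i\eta_n')\mathbf 1_{[0,x]}$ are bounded in $H^r(\mathbb T)$. Thus
$$
\rho\le C\|\Sigma\|_{H^{-r}}\le C\lambda^{1-2r}J_1^{\,r}.
$$
For $r$ close to $1/2$ this contradicts Proposition 4.1. This proves the lower bound for $J_1$. Those for $J_3$ and $J_2$ follow from Lemma 3.4. ∎

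## 5. Shapes of nearly optimal cost

We solve the normal stress condition exactly for frequencies up to $R/\sqrt\varepsilon$, and estimate the remaining frequencies in a weighted norm.

**5.1. Sensitivity with respect to the surface.** Place the floor at $y=-H$ and the surface at $y=h(x)$, with $h$ even on $\mathbb T$. Let $\mathcal N(h)$ be the function $P+k\partial_su_\tau$ on the surface, minus its mean in $x$. If $h$ has mean zero, (5) gives
$$
\Sigma=\lambda h-\mathcal N(h).\tag{14}
$$
Fix $0<H'<H$. Let $m$ be a concave nondecreasing function on $[0,\infty)$ with $m(0)=0$ and $m'\le H'$. We write $\|h\|_r=\|e^{m(|D_x|)}h\|_{H^r(\mathbb T)}$.

**Lemma 5.1.** *With constants independent of $m$, the map $\mathcal N$ extends to a bounded holomorphic map from a ball $\|h\|_{11/2}<r_0$ of even functions to the space with norm $\|\cdot\|_{7/2}$. Moreover $\|\mathcal N(0)\|_r\le C_r$ for every $r$, and*
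$$
\mathcal N'(0)h=-\tfrac12k(4-k)\,|D_x|\partial_x(Wh)+\mathcal Rh,\qquad\|\mathcal Rh\|_{7/2}\le C\|h\|_{9/2}.\tag{15}
$$

*Proof.* Since $m$ is subadditive, the weighted spaces $H^r$ with $r>1$ are algebras, uniformly in $m$. This holds on $\mathbb T$ and, after extension in $y$, on the strip $\mathbb T\times(-H,0)$.

The series for $\Psi_0$ converges for $|y|<H$, and $\|\partial_y^l\Psi_0(\cdot,0)\|_r\le C_rC^ll!$ because $H'<H$. This bounds $\mathcal N(0)$. It also shows that the derivatives of $\Psi_0$, evaluated at $(x,h(x))$, are convergent power series in $h$.

Write $\Psi=\Psi_0+\Psi_1$. Then $\Psi_1$ is biharmonic, $\Psi_1=\partial_y\Psi_1=0$ on the floor, and on the surface
$$
\Psi_1=-\Psi_0,\qquad\mathcal B\Psi_1=-\mathcal B\Psi_0,\qquad
\mathcal B\Psi:=D^2\Psi(\mathbf n,\mathbf n)-(k-1)D^2\Psi(\tau,\tau).
$$
Pull this problem back to the strip by $y\mapsto y+(1+y/H)e^{y|D_x|}h$. At $h=0$ it is a coercive elliptic problem with constant coefficients. It defines an isomorphism from the $H^6$ functions satisfying the floor conditions onto $H^2\times H^{11/2}\times H^{7/2}$, and this isomorphism commutes with the weight.

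By the algebra property, the transformed operator and data are holomorphic in $h$ in the weighted spaces, with uniform bounds. A Neumann series gives the same for $\Psi_1$. The first assertion now follows from
$$
\partial_x[P(x,h(x))]=-\omega_y+h'\omega_x,\qquad\partial_su_\tau=D^2\Psi(\tau,\mathbf n).
$$

The derivative $\dot\Psi$ of $\Psi_1$ at zero in the direction $h$ solves the flat problem with $\dot\Psi=-Wh$ on $y=0$. Its second boundary datum is a combination of $h$ and $h'$ whose coefficients are derivatives of $\Psi_0$. Up to terms of the same form and a constant, $\mathcal N'(0)h=\dot P+k\dot\Psi_{xy}$. The second datum enters this expression through a Fourier multiplier of order zero, so it contributes only to $\mathcal R$.

The solution with first datum $e^{i\xi x}$ and second datum zero is
$$
(1-k|\xi|y/2)\,e^{|\xi|y+i\xi x},
$$
up to a correction which is exponentially small in $|\xi|$. At $y=0$ its pressure is $ik\xi|\xi|e^{i\xi x}$, and its mixed derivative is $i(1-k/2)\xi|\xi|e^{i\xi x}$. This gives (15). ∎

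**5.2. Choice of the weight.** Fix $0<\delta<1$ and $R\ge1$. For $s\ge0$, let $t(s)$ be the largest $t\in[0,H']$ with $s^2A(t)\le1-\delta$. This function is continuous and nonincreasing, so
$$
m(\xi)=\int_0^\xi t(\sqrt\varepsilon\,\xi')\,d\xi'
$$
is an admissible weight. Moreover,
$$
\sqrt\varepsilon\,m(R/\sqrt\varepsilon)=\int_0^Rt(s)\,ds\ \longrightarrow\ \int_0^{H'}\sqrt{\frac{1-\delta}{A(t)}}\,dt\qquad(R\to\infty).\tag{16}
$$
Let $\Pi$ be the projection onto the even functions with frequencies $\xi\in\pi\mathbb Z$, $0<|\xi|\le R/\sqrt\varepsilon$.

**Lemma 5.2.** *For large $\lambda$, the operator $\mathcal L=\Pi(I-\lambda^{-1}\mathcal N'(0))$ is invertible on the range of $\Pi$, and $\|\mathcal L^{-1}\|\le2/\delta$ in the norm $\|\cdot\|_{7/2}$.*

*Proof.* On this range $\lambda^{-1}\mathcal R$ has norm $O(\lambda^{-1/2})$. By (15), it remains to study $I+\varepsilon\Pi|D_x|\partial_xW$. Put $p(\xi)=(1+\xi^2)^{7/4}e^{m(|\xi|)}$. In the normalized Fourier basis, the matrix of $\varepsilon|D_x|\partial_xW$ has the real entries
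$$
\mp\frac{c_j}2\,\varepsilon\xi|\xi|\,\frac{p(\xi)}{p(\xi\mp j\pi)}\qquad\text{at position }(\xi,\ \xi\mp j\pi).
$$
Restrict both frequencies to $[-R/\sqrt\varepsilon,R/\sqrt\varepsilon]$, and let $s=\sqrt\varepsilon|\xi|$. For fixed $j$, each corresponding entry of the symmetric part has modulus
$$
\frac{c_j}2\,s^2\sinh\big(j\pi t(s)\big)+o(1),
$$
uniformly in $\xi$. Indeed, for $|\xi|\le\varepsilon^{-1/4}$ both expressions are $o(1)$. For larger $|\xi|$, the quotient of the weights is $e^{\pm j\pi t(s)}(1+o(1))$. The transposed entry has the opposite sign and the reciprocal quotient.

All entries are bounded by $C_Rc_jj^{7/2}e^{j\pi H'}$, which is summable in $j$. The absolute row sums of the symmetric part are therefore at most
$$
s^2A(t(s))+o(1)\le1-\delta+o(1).
$$
By the Schur test, $\operatorname{Re}\langle\mathcal Lh,h\rangle_{7/2}\ge(\delta-o(1))\|h\|_{7/2}^2$. Since the range of $\Pi$ is finite dimensional, the lemma follows. ∎

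*Proof of the upper bounds in Theorem 2.2.* We solve $\lambda h=\Pi\mathcal N(h)$ among the real functions in the range of $\Pi$. Put $h=h_1+h_2$, where $h_1=\lambda^{-1}\Pi\mathcal N(0)$, and let
$$
\mathcal Q(h)=\mathcal N(h)-\mathcal N(0)-\mathcal N'(0)h .
$$
The equation becomes
$$
h_2=\lambda^{-1}\mathcal L^{-1}\Pi\big[\mathcal N'(0)h_1+\mathcal Q(h_1+h_2)\big].\tag{17}
$$
We have $\|h_1\|_{11/2}\le C/\lambda$ and $\|h_2\|_{11/2}\le C_R\lambda\|h_2\|_{7/2}$. On a ball $\|h_2\|_{7/2}\le C_1\lambda^{-2}$, it follows that $\|h\|_{11/2}=O(1/\lambda)$.

By Lemmas 5.1 and 5.2 and Cauchy's estimates, the right hand side of (17) then has norm at most $C\lambda^{-2}+O(\lambda^{-3})$, with $C$ independent of $C_1$. Its Lipschitz constant is $O(1/\lambda)$. For $C_1=2C$ and large $\lambda$, it has a fixed point.

The resulting $h$ is even, has mean zero, and tends to zero in $C^3$. Hence $H+h\in\mathcal O_H$. By (14), $\Sigma=-(I-\Pi)\mathcal N(h)$, so
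$$
J_3\le C\|\Sigma\|_{L^2}^2\le Ce^{-2m(R/\sqrt\varepsilon)} .
$$
By (16), $\sqrt\varepsilon\,m(R/\sqrt\varepsilon)$ can be made as close to $L(H)$ as we wish by the choice of $H'$, $\delta$ and $R$. This proves the upper bound for $J_3$. Those for $J_1$ and $J_2$ follow from Lemma 3.4. ∎

## Conclusions

Under sufficiently strong gravity, the cavity with a parabolically driven floor has no steady surface in a given uniformly smooth class of graphs. At fixed area and orthogonal contact, the least values of the energy gap and normal stress functionals in that class are $\exp(-(2L(H)+o(1))/\sqrt\varepsilon)$. A very small cost is therefore no evidence that a smooth solution exists.

For orientation, $L(1)\approx2.2$. The ratio $\lambda=96$ used in [9] gives $\varepsilon=1/64$ for $k=1$, and then $e^{-2L(1)/\sqrt\varepsilon}$ is below $10^{-15}$. Our threshold $\lambda_0$ is not effective, however, so the theorems make no assertion at this particular value.

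The exact exponent for $J_2$ is not determined here. The results also leave open overhanging surfaces, and surfaces whose $C^{2,\beta}$ norm is infinite or grows with $\lambda$. In view of [8, 4], it is natural to look among these for a steady state with a very small cusp at the converging contact point.
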